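\documentclass[a4paper, 11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.4cm]{geometry}
\usepackage{microtype}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\new}{\operatorname{new}}

\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\title[A short proof of bounds for learning from few examples]{A short proof, with corrections, of bounds for learning from few examples with nonlinear feature maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the few-shot learning theorem of Sutton, Gorban and Tyukin, which gives four bounds on the probabilities of learning a new class and retaining the old ones.
Three of these are false as printed, so the theorem cannot be proved verbatim.
We derive a stronger form of the valid bound, and corrected forms of the other three, from one identity and a single application of the Cauchy--Schwarz inequality.
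No hypotheses are added, and each printed inequality is recovered for exactly those parameter values at which it holds in general.
\end{abstract}

\maketitle

\section{Introduction}

A trained AI system can often be taught an additional class from a handful of examples.
A popular recipe, used in prototypical networks~\cite{snell}, is to average the feature vectors of the examples and build a simple decision rule around the result.
It is therefore useful to know which properties of the data make such a rule reliable.

Guarantees for distributions with bounded densities on balls were given in~\cite{demystification} and carried over to nonlinear feature maps in~\cite{nonlinear}.
Sutton, Gorban and Tyukin~\cite[Theorem~1]{SGT} removed the distributional assumptions, stating lower and upper bounds in terms of the localisation of the classes, their separation, and the accuracy of the empirical mean.
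Later work treats different rules or quantities: a discriminant with a sample-dependent threshold~\cite{relative}, nearest class-centre classifiers~\cite{galanti}, and separation by hyperplanes built from a single point~\cite{oneshot}.
We know of no other proof of the theorem in~\cite{SGT}, and of no correction to it.

The argument of~\cite{SGT} expands the classifier's score once for each class and splits each of four cross terms by the Cauchy--Schwarz and Young inequalities, at the price of two auxiliary parameters.
Here we ask whether one estimate can do all of this work.
It can, provided the cross terms are kept together.
The resulting estimate is two-sided and does not depend on the class of the test point, so it yields all four bounds at once (Theorem~\ref{thm:main}).

Our statement differs from the printed one, and it has to.
The lower bound for the new class in~\cite{SGT} is correct, and we prove it at full strength with a better threshold.
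The lower bound for the old classes holds only for some values of its parameters, and we prove it for precisely those values.
The two upper bounds have counterexamples for every value of the parameters (Theorem~\ref{thm:printed}), and we replace them by valid ones.

The ingredients are elementary and have precedents.
Our identity~\eqref{eq:identity} is the new-class expansion of~\cite{SGT} with two terms merged, and a completed-square form of the same score appears in~\cite[Section~2]{relative}.
The use of independence followed by a union bound is taken from~\cite{SGT}.
Comparing an empirical rule with its ideal counterpart away from the decision boundary is a standard device; see~\cite[Theorem~5.1]{majhi} for a nearest-centroid example.
What we add is the reduction of all four bounds to one estimate, together with the corrections.
None of the cited results is used in our proofs.

Section~\ref{sec:problem} describes the setting, and Section~\ref{sec:theory} contains the proof and the comparison with the printed theorem.
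Section~\ref{sec:geometry} gives the geometric picture and an example, and Section~\ref{sec:conclusion} offers closing remarks.
Notation is collected in Appendix~\ref{sec:notation}.

\section{The few-shot learning problem}\label{sec:problem}

We work in the setting of~\cite{SGT}.
An existing classifier $F : \Real^d \to \mathcal{L}$ is to be extended by a label $\ell_{\new} \notin \mathcal{L}$.
New and old data follow arbitrary distributions $P_X$ and $P_Z$ on $\Real^d$.
The training points $x_1, \dots, x_k \sim P_X$ and the test points $x \sim P_X$ and $z \sim P_Z$ are independent.

Fix a measurable feature map $\phi : \Real^d \to \mathbb{H}$ into a real Hilbert space, any two centres $c_X, c_Z \in \mathbb{H}$, and a threshold $\theta \in \Real$.
Define the empirical mean, the score and the extended classifier by
\[
	\mu = \frac{1}{k} \sum_{i=1}^{k} \phi(x_i),
	\qquad
	S(y) = (\phi(y) - \mu, \mu - c_Z),
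	\qquad
	F_{\new}(y) =
	\begin{cases}
		\ell_{\new} & \text{if } S(y) \geq \theta, \\
		F(y) & \text{if } S(y) < \theta.
	\end{cases}
\]

\begin{problem}[Learning without forgetting]\label{prob:few}
Bound from both sides the probabilities
\[
	\pi_X = P(F_{\new}(x) = \ell_{\new}) = P(S(x) \geq \theta),
	\qquad
	\pi_Z = P(F_{\new}(z) = F(z)) = P(S(z) < \theta),
\]
taken over the training sample and the test point.
\end{problem}

The case of interest is $k \ll d$, although the results hold for all $k$ and $d$.

\section{Abstract theory of the few-shot classifier}\label{sec:theory}

Write $w = c_X - c_Z$ and $D = \|w\|$.
The bounds are expressed through the following quantities from~\cite{SGT}.

\begin{definition}[Probability functions]\label{def:functions}
The accuracy of the mean is measured by $q(a) = P(\|\mu - c_X\| \leq a)$.
The \emph{localisation} and \emph{separation} functions are
\begin{align*}
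	\lambda_X(r) &= P(\|\phi(x) - c_X\| \leq r),
	&
	s_X(\delta) &= P((\phi(x) - c_X, -w) \leq \delta),
	\\
	\lambda_Z(r) &= P(\|\phi(z) - c_Z\| \leq r),
	&
	s_Z(\delta) &= P((\phi(z) - c_Z, w) \leq \delta).
\end{align*}
Since ties are awarded to the new class, we also need $s_Z^{\circ}(\delta) = P((\phi(z) - c_Z, w) < \delta)$, which agrees with $s_Z$ wherever $s_Z$ is continuous.
\end{definition}

\subsection{Solution to the few-shot learning problem}

Besides $\theta$, the result involves the following parameters.
\begin{itemize}
	\item The radius $a$ is the error tolerated in the empirical mean.
	\item The radii $b$ and $\beta$ are the distances from $c_X$ and $c_Z$ tolerated for new and old test points.
	\item The margins
	\[
		M(a, R) = aR + a^2,
		\qquad
		m(a, R) = \max_{0 \leq t \leq a} (tR - t^2)
	\]
	bound how far the error in the mean can lower and raise the score, respectively.
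\end{itemize}

\begin{thm}[Few-shot learning]\label{thm:main}
In the setting of Problem~\ref{prob:few}, for all $a, b, \beta > 0$,
\begin{align}
	q(a) \{\lambda_X(b) + s_X(\eta_-) - 1\}_+
	&\leq \pi_X \leq
	1 - q(a) \{\lambda_X(b) - s_X(\eta_+)\}_+,
	\label{eq:new}
	\\
	q(a) \{\lambda_Z(\beta) + s_Z^{\circ}(\xi_-) - 1\}_+
	&\leq \pi_Z \leq
	1 - q(a) \{\lambda_Z(\beta) - s_Z^{\circ}(\xi_+)\}_+,
	\label{eq:old}
\end{align}
where
\begin{align*}
	\eta_- &= -\theta - M(a, b + D),
	&
	\eta_+ &= -\theta + m(a, b + D),
	\\
	\xi_- &= \theta + D^2 - m(a, \beta + 2D),
	&
	\xi_+ &= \theta + D^2 + M(a, \beta + 2D).
\end{align*}
\end{thm}

\begin{proof}
Let $S_0(y) = (\phi(y) - c_X, w)$ be the score obtained when $\mu = c_X$.
With $e = \mu - c_X$ and $c^* = c_X + w$, we have
\begin{equation}\label{eq:identity}
	S(y) = (\phi(y) - c_X - e, w + e) = S_0(y) + (\phi(y) - c^*, e) - \|e\|^2.
\end{equation}
If $\|e\| \leq a$ and $\|\phi(y) - c^*\| \leq R$, the Cauchy--Schwarz inequality gives $|(\phi(y) - c^*, e)| \leq R\|e\|$, so
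\begin{equation}\label{eq:sandwich}
	S_0(y) - M(a, R) \leq S(y) \leq S_0(y) + m(a, R).
\end{equation}
Now let $y$ be any random point, independent of $e$, with $P(\|\phi(y) - c^*\| \leq R) \geq \lambda$.
Since $S_0(y)$ depends on $y$ alone,~\eqref{eq:sandwich}, independence and the union bound give
\begin{equation}\label{eq:general}
\begin{aligned}
	P(S(y) \geq \theta) &\geq q(a) \big\{\lambda - P\big(S_0(y) < \theta + M(a, R)\big)\big\}_+,
	\\
	P(S(y) < \theta) &\geq q(a) \big\{\lambda - P\big(S_0(y) \geq \theta - m(a, R)\big)\big\}_+.
\end{aligned}
\end{equation}
The point $c^*$ is at distance $D$ from $c_X$ and $2D$ from $c_Z$.
By the triangle inequality, we may therefore take $(y, R, \lambda)$ to be $(x, b + D, \lambda_X(b))$ or $(z, \beta + 2D, \lambda_Z(\beta))$.
As
\[
	P(S_0(x) \geq \tau) = s_X(-\tau)
	\quad\text{and}\quad
	P(S_0(z) < \tau) = s_Z^{\circ}(\tau + D^2)
	\qquad (\tau \in \Real),
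\]
these two choices turn~\eqref{eq:general} into~\eqref{eq:new} and~\eqref{eq:old}.
\end{proof}

\subsection{Recovery of the printed bounds}

The proof above is complete; it remains to check that nothing has been lost.
Theorem~1 of~\cite{SGT} is phrased using suprema over the parameters.
Equivalently, it asserts that for all $a, b, \beta, \gamma, \epsilon > 0$,
\begin{align}
	\pi_X &\geq q(a) \{\lambda_X(b) + s_X(\eta) - 1\}_+, \tag{P1}\label{P1} \\
	\pi_X &\leq 1 - (1 - q(a)) \{1 - \lambda_X(b) - s_X(\eta)\}_+, \tag{P2}\label{P2} \\
	\pi_Z &\geq q(a) \{\lambda_Z(\beta) + s_Z(\xi) - 1\}_+, \tag{P3}\label{P3} \\
	\pi_Z &\leq 1 - (1 - q(a)) \{1 - \lambda_Z(\beta) - s_Z(\xi)\}_+, \tag{P4}\label{P4}
\end{align}
where
\[
	\eta = -\theta - \frac{D^2}{2\gamma} - \frac{\epsilon + \gamma + 2}{2} a^2 - \frac{b^2}{2\epsilon},
	\qquad
	\xi = \theta + \Big(1 - \frac{1}{\gamma}\Big) D^2 - \frac{\epsilon + \gamma - 2}{2} a^2 - \frac{\beta^2}{2\epsilon}.
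\]
For given $k, D, a, b, \beta, \gamma, \epsilon$, call one of these inequalities \emph{valid} if it holds for all feature maps, all distributions, all $\theta$, and all centres at distance $D$.

\begin{thm}[Range of validity of the printed bounds]\label{thm:printed}
Let $k \geq 1$, $D \geq 0$ and $a, b, \beta, \gamma, \epsilon > 0$. Then
\begin{enumerate}
	\item[(i)] \eqref{P1} is valid;
	\item[(ii)] \eqref{P3} is valid if and only if $\xi < \xi_-$, a condition which does not depend on $\theta$;
	\item[(iii)] neither~\eqref{P2} nor~\eqref{P4} is valid.
\end{enumerate}
Every valid case follows from Theorem~\ref{thm:main}.
\end{thm}

\begin{proof}
Since $s_X$ is nondecreasing and
\[
	\eta_- - \eta = \frac{(D - \gamma a)^2}{2\gamma} + \frac{(b - \epsilon a)^2}{2\epsilon} \geq 0,
\]
\eqref{eq:new} implies~\eqref{P1}.
If $\xi < \xi_-$, then $s_Z(\xi) \leq s_Z^{\circ}(\xi_-)$, and~\eqref{eq:old} implies~\eqref{P3}.

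For the counterexamples, let $\mathbb{H} = \Real$, let $\phi$ be the first coordinate on $\Real^d$, and put $c_Z = 0$ and $c_X = D$.
Take $P_X$ and $P_Z$ to be point masses with $\phi(x) = u$ and $\phi(z) = v$.
Then $\mu = u$, $S(x) = 0$ and $S(z) = (v - u)u$.

For~\eqref{P3}, suppose that $\xi \geq \xi_-$, and let $t \in [0, a]$ attain the maximum defining $m(a, \beta + 2D)$.
Choose $u = D - t$, $v = -\beta$ and
\[
	\theta = S(z) = -\beta D - D^2 + m(a, \beta + 2D).
\]
Then $\pi_Z = 0$ and $q(a) = \lambda_Z(\beta) = 1$.
Also $s_Z(\xi) = 1$, because $vD = \xi_- \leq \xi$.
Thus~\eqref{P3} reads $0 \geq 1$.

For~\eqref{P2}, choose $\theta = 0$ and $u = D - L$ with $L > \max\{a, b\}$.
Then $\pi_X = 1$ and $q(a) = \lambda_X(b) = 0$.
Also $s_X(\eta) = 0$, because $LD \geq 0 > \eta$.
Thus~\eqref{P2} reads $1 \leq 0$.

For~\eqref{P4}, choose $\theta$ so that $\xi < 0$, and then $u = 2L$ and $v = L$ with $L$ large.
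Then $S(z) = -2L^2 < \theta$, so $\pi_Z = 1$, while $q(a) = \lambda_Z(\beta) = s_Z(\xi) = 0$.
Thus~\eqref{P4} reads $1 \leq 0$.
\end{proof}

These failures can be traced to specific steps in~\cite{SGT}.
The upper bounds are deduced by assuming that a point is misclassified whenever three jointly sufficient conditions for success all fail, which does not follow.
In the proof of~\eqref{P3}, the coefficient $\epsilon/2 + \gamma - 1$ of $\|\mu - c_X\|^2$ is copied as $(\epsilon + \gamma - 2)/2$, the norm is replaced by $a$ even when this coefficient is negative, and the tie $S(z) = \theta$ is counted as a success.
Mending these three slips replaces $s_Z(\xi)$ in~\eqref{P3} by $s_Z^{\circ}(\tilde\xi)$, where
\[
	\tilde\xi = \theta + \Big(1 - \frac{1}{\gamma}\Big) D^2 - \Big\{\frac{\epsilon}{2} + \gamma - 1\Big\}_+ a^2 - \frac{\beta^2}{2\epsilon}.
\]
Theorem~\ref{thm:main} contains this mended bound for all parameter values.
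Indeed, maximising Young's inequality
\[
	t(\beta + 2D) - t^2 \leq \frac{\beta^2}{2\epsilon} + \frac{D^2}{\gamma} + \Big(\frac{\epsilon}{2} + \gamma - 1\Big) t^2
\]
over $t \in [0, a]$ shows that $\tilde\xi \leq \xi_-$.

\section{Geometric interpretation of results}\label{sec:geometry}

The point $c^* = 2c_X - c_Z$ is the reflection of the old centre in the new one.
Estimate~\eqref{eq:sandwich} says that, when $\|\mu - c_X\| \leq a$, the learned rule and the ideal rule $S_0 \geq \theta$ agree throughout the ball of radius $R$ about $c^*$, except possibly in the slab
\[
	\theta - m(a, R) \leq S_0 < \theta + M(a, R).
\]
The four bounds count the mass of the two classes on the two sides of this slab.

\subsection{Dependence on the sample size}

All four bounds need only a lower estimate of $q(a)$.
Suppose, for instance, that $c_X = \mathbb{E}\phi(x)$ and $\sigma^2 = \mathbb{E}\|\phi(x) - c_X\|^2 < \infty$.
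Then $\mathbb{E}\|\mu - c_X\|^2 = \sigma^2/k$, and Markov's inequality gives $q(a) \geq 1 - \sigma^2/(ka^2)$.
Take $b = \beta = a^{-1/2}$, and let first $k \to \infty$ and then $a \to 0$.
The margins tend to $0$ and the localisation probabilities tend to $1$.
Both sides of~\eqref{eq:new} therefore tend to $s_X(-\theta)$, and both sides of~\eqref{eq:old} to $s_Z(\theta + D^2)$, provided $s_X$ and $s_Z$ are continuous at these points.
In this sense the corrected upper and lower bounds match.

\subsection{Uniform distributions on two balls}

The failure of~\eqref{P2}--\eqref{P4} is not an artefact of point masses, ties or badly chosen centres.
Let $\phi$ be the identity, and let $P_X$ and $P_Z$ be uniform on the unit balls about $c_X$ and $c_Z$, with $D = 10$.

Take $b = \beta = a$, $\epsilon = 1$ and $\gamma = a^{-3}$, and let $a \to 0$.
Then $\eta, \xi \to -\infty$ and $q(a), \lambda_X(b), \lambda_Z(\beta) \to 0$, so~\eqref{P2} and~\eqref{P4} would force $\pi_X = \pi_Z = 0$ for every $\theta$.
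Take instead $\epsilon = \gamma = 1/2$ and $\beta = a/2$, and let $a \to \infty$.
Then $\xi = \theta - D^2 + a^2/4 \to \infty$, so~\eqref{P3} would force $\pi_Z = 1$ for every $\theta$.

For comparison, apply Theorem~\ref{thm:main} with $a = b = \beta = 1$.
Here $q(1) = \lambda_X(1) = \lambda_Z(1) = 1$, and the projections defining $s_X$ and $s_Z$ lie in $[-10, 10]$.
For $\theta = -40$ we find $\eta_- = 28$ and $\xi_- = 40$, so $\pi_X = \pi_Z = 1$, refuting~\eqref{P2} and~\eqref{P4}.
For $\theta = -140$ we find $\xi_+ = -18$, so $\pi_Z = 0$, refuting~\eqref{P3}.

\section{Conclusion}\label{sec:conclusion}

The probabilities of learning a new class and of retaining the old ones are controlled from both sides by the single identity~\eqref{eq:identity}.
The resulting proof treats the two classes together and needs no trade-off parameters.
It recovers every valid case of the few-shot learning theorem of~\cite{SGT} and supplies replacements for the rest.
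The qualitative message of that theorem survives: well localised and well separated classes can be learned as soon as the empirical mean is accurate.

\appendix

\section{Notation}\label{sec:notation}

\begin{itemize}
	\item $(\cdot, \cdot)$ and $\|\cdot\|$ are the inner product and norm of $\mathbb{H}$, and $\{t\}_+ = \max\{t, 0\}$;
	\item $w = c_X - c_Z$, $D = \|w\|$, $c^* = c_X + w$ and $e = \mu - c_X$;
	\item $S$ is the score built from $\mu$, and $S_0$ is the score built from $c_X$;
	\item $\pi_X$ and $\pi_Z$ are the success probabilities in Problem~\ref{prob:few};
	\item $q$, $\lambda_X$, $\lambda_Z$, $s_X$, $s_Z$ and $s_Z^{\circ}$ are given in Definition~\ref{def:functions};
	\item $\eta_{\pm}$ and $\xi_{\pm}$ are the thresholds of Theorem~\ref{thm:main}, while $\eta$ and $\xi$ are those printed in~\cite{SGT}.
\end{itemize}

\end{document}
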